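\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\tr}{\operatorname{tr}}

\title{Lower bounds for cumulants of disjoint cycles, and the stable exponents for structured random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Abstract: The fourth axiom of Bernard and Hruza bounds a cumulant of $n$ matrix elements forming $r$ disjoint cycles by $\mathcal O(N^{2-r-n})$. We prove matching lower bounds for each $r$. This order is attained by a polynomial in $M$ for every unitarily invariant $M$ with a limit distribution of all orders and positive spectral variance. It is attained by a polynomial in a diagonal shift of $M$ for every non-degenerate structured $M$. We also show that the class defined by the bounds $\mathcal O(N^{1-n-\beta(r-1)})$, with $\beta(0)=0$, is stable under polynomials exactly when $\beta$ is non-decreasing, subadditive and $\beta(1)\le1$. Finally, no continuous function other than a polynomial preserves the fourth axiom for all bounded ensembles.

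\vskip 0.5 truecm

In \cite{BH24,BH25} Bernard and Hruza describe structured random matrices by four axioms on the cumulants of their entries. The note \cite{BH25} strengthens the fourth axiom and argues, up to an unproved combinatorial claim, that it survives the operations $M\to P(M)$ for polynomials $P$. Here we ask how much room this statement leaves. Can some ensembles keep a faster decay under all polynomials? Which other exponents give a stable class? Can $P$ be a more general function? To answer these questions we let the exponent vary.

We view a list of entries $M_{i_1j_1},\dots,M_{i_nj_n}$ as a directed multigraph $G$ with edges $i_a\to j_a$, and write $C_M[G]$ for their joint cumulant. The graph is \emph{balanced} if in-degree and out-degree agree at each vertex. By Euler's theorem, a balanced graph with $r$ components is a family of $r$ disjoint cycles, where an index may repeat within a cycle. We call the family \emph{simple} if no index repeats.

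\begin{definition}[Structured ensembles with exponent $\beta$]
Let $\beta:\{0,1,2,\dots\}\to\mathbb R$ with $\beta(0)=0$. The class $\cS_\beta$ consists of the ensembles of hermitian $N\times N$ matrices, with all moments finite, such that:
\begin{itemize}
\item the law of $M$ is invariant under conjugation by diagonal unitaries, so that $C_M[G]=0$ unless $G$ is balanced;
\item for every family $G$ of $r$ disjoint cycles with $n$ edges,
\begin{equation}\label{eq:class}
|C_M[G]|\le K_n\,N^{1-n-\beta(r-1)},
\end{equation}
with $K_n$ independent of $N$ and of the indices.
\end{itemize}
We write $\cS$ for the class with $\beta(s)=s$.
\end{definition}

The first condition is axiom (i) of \cite{BH25}, the case $r=1$ of Eq.~\eqref{eq:class} is axiom (ii), and $\beta(s)=s$ gives axiom (iv). We neither impose the continuity axiom (iii) nor discuss its preservation. All the counterexamples built for Propositions \ref{P3} and \ref{P4} satisfy it.

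We call $M$ \emph{non-degenerate} if there are $a>0$ and two disjoint intervals $\Lambda_0,\Lambda_1\subset[0,1]$ of positive length such that, for large $N$,
\begin{equation}\label{eq:nondeg}
N\,\E|M_{ij}|^2\ge a\qquad\text{for } i/N\in\Lambda_0,\ j/N\in\Lambda_1 .
\end{equation}
This holds whenever the second local free cumulant $g_2$ exists as a uniform limit, is continuous, and is not identically zero. A unitarily invariant ensemble has a \emph{limit distribution of all orders} \cite{CMSS} if the limits
\begin{equation}
\varphi_s(Q_1,\dots,Q_s)=\lim_{N\to\infty}N^{s-2}\,C_s[\tr Q_1(M),\dots,\tr Q_s(M)]
\end{equation}
exist for all $s$ and all polynomials $Q_i(x)$. Here $C_s$ is the classical cumulant and $\tr$ the unnormalized trace.

For such invariant ensembles the upper bound $N^{2-r-n}$ is due to Collins, Mingo, \'Sniady and Speicher \cite{CMSS}, and its coefficient is a free cumulant of order $r$. The free cumulants of $P(M)$ are given by the product formulas of Mingo, Speicher and Tan \cite{MST} for $r=2$, and of Munoz George \cite{MG} for all $r$. The terms of these formulas have no fixed sign, and they involve the higher order cumulants of $M$, which the limiting spectrum does not determine. One could therefore hope to tune an ensemble so that some order $r$ cancels for every $P$. We know of no earlier result that excludes this. Our first two propositions do.

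\begin{proposition}[Lower bound for invariant ensembles]\label{P1}
Let $M$ be unitarily invariant, with a limit distribution of all orders and $\varphi_1(x^2)>\varphi_1(x)^2$. Fix $r\ge2$, and put $d=4r^2$ and
\[
P_u(x)=x+ux^2+\dots+u^{d-1}x^d .
\]
There are lengths $n_1,\dots,n_r$, with sum $n$, such that for all but finitely many real $u$,
\[
\lim_{N\to\infty}N^{n+r-2}\,C_{P_u(M)}[G]\neq0 ,
\]
where $G$ is a simple family of $r$ cycles with these lengths.
\end{proposition}

For general structured ensembles we also use a shift by a diagonal matrix, which preserves the axioms \cite{BH25}. The lengths can then be prescribed and the degree is fixed.

\begin{proposition}[Lower bound for structured ensembles]\label{P2}
Let $M\in\cS$ be non-degenerate, and fix any lengths $n_1,\dots,n_r\ge1$, with sum $n$. There are a real polynomial $P$ of degree $9$, deterministic real diagonal matrices $\Delta$ bounded uniformly in $N$, and $\delta>0$ such that, for large $N$,
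\[
|C_{P(M+\Delta)}[G]|\ge \delta\,N^{2-r-n}
\]
for at least $\delta N^n$ of the simple families $G$ with these lengths.
\end{proposition}

The next two propositions answer the other two questions.

\begin{proposition}[All stable exponents]\label{P3}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\cS_\beta$ is stable under $M\to P(M)$ for every real polynomial $P$.
\item[(b)] $\cS_\beta$ is stable under $M\to M+M^2+M^3$.
\item[(c)] For all $s,t\ge0$,
\begin{equation}\label{eq:adm}
\beta(s)\le\beta(s+1),\qquad \beta(s+t)\le\beta(s)+\beta(t),\qquad \beta(1)\le1 .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proposition}[Only polynomials]\label{P4}
Let $f:[-2,2]\to\mathbb R$ be continuous and not a polynomial, and let $\eta_N\to0$. There is a unitarily invariant $M\in\cS$ with $\|M\|\le2$ such that, for large $N$,
\[
C_2[f(M)_{11},f(M)_{22}]\ge\eta_N .
\]
\end{proposition}

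We record some consequences first. Suppose that a subclass of $\cS$ is closed under polynomials and bounded diagonal shifts, and that its members obey the better bound $o(N^{2-r-n})$ for just one choice of lengths. By Proposition \ref{P2}, it contains only degenerate ensembles.

Eq.~\eqref{eq:adm} forces $0\le\beta(s)\le s$. So the axiom of \cite{BH25} is the strongest stable bound of the form \eqref{eq:class}, and the weakest is $\mathcal O(N^{1-n})$ for all $r$. Between them lie, for instance, $\beta(s)=\theta s$ with $0<\theta<1$, $\beta(s)=\sqrt s$ and $\beta(s)=\lceil s/2\rceil$. The case $\beta(s)=s$ of (c)$\Rightarrow$(a) is the bound asserted in Proposition 1 of \cite{BH25}.

In Proposition \ref{P4}, axiom (iv) would require $\mathcal O(N^{-2})$. Thus even $e^M$, or a resolvent far from the spectrum, obeys no universal rate of decay.

\begin{proof}
We start with a power counting lemma and with the facts we need about invariant ensembles. Proposition \ref{P1} then comes from a pole that cannot cancel, Proposition \ref{P2} from the nearly Gaussian behaviour of small corners, and the last two propositions from explicit ensembles.

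\subparagraph{Cumulant formula.}
Let $G$ be a family of $r$ disjoint cycles with $n$ edges, and let its $a$-th edge carry an entry of $M^{p_a}$, with $p_a\ge1$. Expanding the powers replaces this edge by a path of $p_a$ \emph{steps}. Label the steps $1,\dots,k$, where $k=\sum p_a$. Let $\Gamma$ be their partition into the $n$ paths, and let the permutation $\gamma$ send each step to the next one on its cycle. Step $t$ carries $M_{j_tj_{\gamma(t)}}$.

Call the first step of each path \emph{black}. The index $j_t$ is prescribed by $G$ when $t$ is black, and is summed over otherwise. The Leonov--Shiryaev formula \cite{LS} expresses the cumulant of the $n$ entries as
\begin{equation}\label{eq:LS}
\sum_j\ \sum_{\pi:\ \pi\vee\Gamma=1_k}\ \prod_{V\in\pi}C_M[G_V(j)] .
\end{equation}
Here $\pi$ is a partition of the steps and $G_V(j)$ is the graph formed by the steps in $V$. We keep only the terms in which all $G_V(j)$ are balanced, since the others vanish. Let $c_V$ be the number of components of $G_V(j)$.

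\begin{lemma}\label{L1}
If $\beta$ satisfies Eq.~\eqref{eq:adm}, then the sum over these terms obeys
\[
\sum_{j,\pi}\ \prod_{V\in\pi}N^{1-|V|-\beta(c_V-1)}\le K\,N^{1-n-\beta(r-1)},
\]
where $K$ depends only on $k$.
\end{lemma}

\subparagraph{Power counting.}
We prove the lemma with the genus inequality for permutations, combined with the first-return permutation used in \cite{MST,MG}. The symbol $\#$ counts cycles or parts.

Given a term, choose an Euler circuit in each component of each $G_V(j)$, and let $\sigma$ send each step to the next one on its circuit. Then $j\circ\sigma=j\circ\gamma$, so $j$ is constant on the cycles of $\tau=\gamma\sigma^{-1}$. The number of pairs $(\pi,\sigma)$ is bounded in terms of $k$, so we fix one pair that occurs. It determines the $c_V$. If $\nu$ cycles of $\tau$ contain no black step, there are at most $N^\nu$ choices of $j$. We must therefore bound
\[
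e=\nu+\#\pi-k-\sum_{V}\beta(c_V-1).
\]

For a black step $b$, let $\rho(b)$ be the first black step among $\tau(b),\tau^2(b),\dots$, and let $\rho$ fix the other steps. Put $\gamma'=\rho^{-1}\gamma$ and $\tau'=\rho^{-1}\tau$, so that $\gamma'=\tau'\sigma$. Let $\mathcal U$ be the join of $\Gamma$ with the partition into cycles of $\sigma$, and let $q=\#\mathcal U$. We make three observations.

\textbf{(1)} The permutation $\tau'$ is obtained by cutting the cycles of $\tau$ just before each black step and closing up each piece. Each of its cycles has at most one black step, and $\#\tau'=n+\nu$.

\textbf{(2)} The permutation $\rho$ preserves $j$, and black steps on different cycles of $G$ have different indices. Hence $\gamma'$ maps the set of steps of each cycle of $G$ to itself, and $\#\gamma'\ge r$.

\textbf{(3)} The orbits of the group generated by $\gamma'$ and $\sigma$ are the parts of $\mathcal U$. Indeed, $\gamma'(t)=\gamma(t)$ unless $t$ ends a path, so each part lies in an orbit. Conversely, if $\tau(t)$ is not black, it lies on the same path as $\sigma^{-1}(t)$, hence in the same part as $t$. By (1), each cycle of $\tau'$ then lies in one part, so $\gamma'=\tau'\sigma$ preserves the parts. In particular $\#\gamma'\ge q$.

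For a group with $q$ orbits the genus inequality reads $\#\sigma+\#\tau'+\#\gamma'\le k+2q$ (see e.g.\ \cite{MN}). It gives
\[
\nu+\#\sigma-k\le 2q-n-\max(q,r).
\]
The partition $\pi$ arises from the cycles of $\sigma$ by $\#\sigma-\#\pi=\sum_V(c_V-1)$ mergers. Since $\pi\vee\Gamma=1_k$, this number is at least $q-1$. Subadditivity and monotonicity give $\sum_V\beta(c_V-1)\ge\beta(q-1)$. Hence
\[
e\le 1-n-\max(r-q,0)-\beta(q-1)\le 1-n-\beta(r-1).
\]
The last step uses monotonicity if $q\ge r$, and $\beta(r-1)\le\beta(q-1)+(r-q)\beta(1)$ if $q<r$. This proves Lemma \ref{L1}.

\subparagraph{Invariant ensembles.}
We use two known results on unitarily invariant ensembles with a limit distribution of all orders.

The first is from \cite[Section 4]{CMSS}. For simple $G$, the quantity $N^{n+r-2}C_M[G]$ converges to the free cumulant $\kappa_{n_1,\dots,n_r}$, which is a universal polynomial in the numbers $\varphi_s(x^{k_1},\dots,x^{k_s})$. For general $G$, the cumulant $C_M[G]$ is the sum, over all decompositions of $G$ into closed walks, of the cumulants of simple families with the corresponding lengths. In particular $M\in\cS$.

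The second is the functional relation of Borot, Charbonnier, Garcia-Failde, Leid and Shadrin \cite[Theorem 3.10 and Section 4.4]{BCGLS}, in the form found by Hock \cite{Hock}; see also \cite[Appendix C]{BCGLS}. Define $y(z)=z^{-1}+\sum_{k\ge1}\varphi_1(x^k)z^{-k-1}$ and $y_i=y(z_i)$, and for $s\ge2$ put
\[
W_s=\sum_{k_i\ge1}\varphi_s(x^{k_1},\dots,x^{k_s})\prod_i z_i^{-k_i-1}+\frac{\delta_{s2}}{(z_1-z_2)^2}.
\]
Let $\Phi=\sum_{n_i\ge1}\kappa_{n_1,\dots,n_r}\prod_iy_i^{n_i-1}$. Then, for $r\ge2$,
\begin{equation}\label{eq:tree}
\Phi+\frac{\delta_{r2}}{(y_1-y_2)^2}
=\sum_T\prod_{i=1}^r(-\partial_{y_i})^{d_i-1}
\Big[\prod_{i=1}^r\Big(-\frac{dz_i}{dy_i}\Big)\prod_{I}W_{|I|}(z_I)\Big].
\end{equation}
The sum is over bipartite trees with labelled vertices $1,\dots,r$ on one side and unlabelled vertices of degree at least two on the other. The degree of $i$ is $d_i$, and $I$ runs over the neighbour sets of the unlabelled vertices.\footnote{The relation is often displayed with moments and cumulants exchanged, and $z$ exchanged with $y$. The two forms are equivalent. Substituting one into the other gives a sum over trees with a set partition of the edges at each labelled vertex. At a vertex of degree $m\ge2$ the sum over partitions vanishes, being the $m$-linear term of Lagrange inversion performed twice.} Eq.~\eqref{eq:tree} is an identity of formal series. After clearing denominators it is a list of polynomial identities in the $\varphi$'s, so it remains true when these take values in $\mathbb C[[u]]$.

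\subparagraph{Proof of Proposition \ref{P1}.}
We first pass to the variable $t=1/z$. For $s\ge1$ set
\[
H_s(t_1,\dots,t_s)=\varphi_s\Big(\frac{x}{1-t_1x},\dots,\frac{x}{1-t_sx}\Big)+\frac{\delta_{s2}}{(t_1-t_2)^2},
\]
and write $h=H_1$. Then $y=t+t^2h(t)$ and $W_s=H_s\prod_it_i^2$.

Now replace $x$ by the formal series $x_u=x/(1-ux)$, whose moments are defined in $\mathbb C[[u]]$ by multilinearity. Since
\[
\frac{x_u}{1-tx_u}=\frac{x}{1-(t+u)x},
\]
the only effect on $H_s$, including its double pole, is that it is evaluated at $X_i=t_i+u$. We take $X_1,\dots,X_r,u$ as independent variables and write $\partial_i=\partial/\partial X_i$. For $x_u$ we then have
\begin{equation}\label{eq:J}
\begin{gathered}
t_i=X_i-u,\qquad y_i=t_i+t_i^2\,h(X_i),\\
J_i:=\partial_iy_i=1+2t_i\,h(X_i)+t_i^2\,h'(X_i).
\end{gathered}
\end{equation}
The series $\Phi$ of $x_u$ lies in $\mathbb C[[X_1,\dots,X_r,u]]$, and Eq.~\eqref{eq:tree} becomes
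\begin{equation}\label{eq:treeu}
\Phi+\frac{\delta_{r2}}{(y_1-y_2)^2}
=\sum_T\prod_{i}\big(-J_i^{-1}\partial_i\big)^{d_i-1}
\Big[\prod_i\frac{t_i^{2d_i-2}}{J_i}\prod_IH_{|I|}(X_I)\Big].
\end{equation}
The series $H_s(X_I)$, over which we have no control, do not depend on $u$. Hence $\Phi$ is a \emph{rational} function of $u$ over the fraction field $F$ of $\mathbb C[[X_1,\dots,X_r]]$. We study its poles.

Each $J_i$ is quadratic in $u$, with discriminant $4(h^2-h')$. The constant term of $h^2-h'$ is $\varphi_1(x)^2-\varphi_1(x^2)<0$, and $h'(0)=\varphi_1(x^2)>0$. Therefore
\[
J_i=h'(X_i)\,\big(u-u_+(X_i)\big)\big(u-u_-(X_i)\big),
\]
where $u_\pm\in\mathbb C[[X]]$ have distinct, non-real constant terms.

The series $u_+$ is not constant. If it were equal to $\omega\notin\mathbb R$, then by Eq.~\eqref{eq:J} the series $(X-\omega)+(X-\omega)^2h(X)$ would have zero derivative. Then
\[
h(X)=\frac{\mathrm{const}}{(X-\omega)^{2}}-\frac1{X-\omega}
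\]
would be a rational function whose only pole is $\omega$. This is impossible, because $h$ has real coefficients.

Consider the point $u=u_+(X_1)$. It is a simple zero of $J_1$, and $u_+'\ne0$. So the operator $J_1^{-1}\partial_1$ turns a pole of order $m\ge1$ at this point into a pole of order exactly $m+2$. For $i\ne1$, the point does not depend on $X_i$ and is not a zero of $J_i$, so $J_i^{-1}\partial_i$ does not raise the order. The term of a tree $T$ thus has a pole of order at most $2d_1-1$.

We always have $d_1\le r-1$. Equality holds for a single tree, the star with sets $I=\{1,i\}$ for $i=2,\dots,r$. Its bracket in Eq.~\eqref{eq:treeu} is
\[
t_1^{2r-4}\ \prod_{i=1}^rJ_i^{-1}\ \prod_{i=2}^rH_2(X_1,X_i),
\]
and only $J_1^{-1}\partial_1$ acts on it. At our point $t_1=X_1-u_+(X_1)\ne0$. Also $H_2(X_1,X_i)\neq0$ in $F$, since $(X_1-X_i)^2H_2(X_1,X_i)$ has constant term $1$. So the bracket has a simple pole, and the star contributes a pole of order exactly $2r-3$, which no other tree can cancel. For $r\ge3$ this shows $\Phi\ne0$. For $r=2$ it does too, because the square $(y_1-y_2)^{-2}$ cannot have a simple pole.

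It remains to truncate $x_u$. For $r\ge3$ let $D=\prod_iJ_i^{2r-3}$, which clears the denominators in $u$ of Eq.~\eqref{eq:treeu}. The $\partial_i$ do not raise the degree in $u$ of a rational function, so every tree term has degree at most $\sum_i(2d_i-2-2d_i)<0$. Hence $D\Phi\in F[u]$ has degree less than $2r(2r-3)$. For $r=2$ let $D=J_1J_2(y_1-y_2)^2$. Then $D\Phi=H_2\,(y_1-y_2)^2-J_1J_2$ has degree at most $4$.

In both cases $D\Phi$ is a non-zero polynomial of degree less than $d=4r^2$, so $u^d$ does not divide $\Phi$. Some $\kappa_{n_1,\dots,n_r}(x_u)$ is therefore non-zero modulo $u^d$. Since $P_u\equiv x_u$ modulo $u^d$, the polynomial $u\mapsto\kappa_{n_1,\dots,n_r}(P_u(M))$ is not zero. It has finitely many roots, which proves Proposition \ref{P1}.

\subparagraph{Proof of Proposition \ref{P2}.}
The matrix $\E M$ is diagonal and bounded. Put $M^\circ=M-\E M$. For small $\epsilon>0$ choose sets $I_0\subset N\Lambda_0$ and $I_1\subset N\Lambda_1$ of $\lfloor\epsilon N\rfloor$ indices each; subscripts of $I$ are read modulo $2$. Let $\Pi$ be the coordinate projection on $I_0\cup I_1$, let $L$ be its rank, and let $Z$ be the corresponding $L\times L$ corner of $\sqrt{N/L}\,M^\circ$.

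The entries of $Z$ are centered. For a balanced graph $G'$ with $m\ge2$ edges and $c$ components,
\begin{equation}\label{eq:corner}
|C_Z[G']|\le K_m\,(L/N)^{m/2+c-2}\,L^{2-c-m}.
\end{equation}
The exponent of $L/N$ is at least $1/2$ unless $(m,c)=(2,1)$. In that case $C_Z[G']=\E|Z_{ij}|^2\ge0$ for some $i,j$, and we call $G'$ a \emph{Wick pair}. By Eq.~\eqref{eq:nondeg}, a Wick pair joining $I_0$ to $I_1$ has weight at least $a/L$.

Let $G$ be any simple family with the given lengths whose $c$-th cycle lies in $I_c$, for $c=1,\dots,r$. For fixed $\epsilon$ the number of such families is of order $N^n$. Expand $C_{Z^4}[G]$ by Eq.~\eqref{eq:LS}. By Eq.~\eqref{eq:corner} and Lemma \ref{L1} in size $L$, the terms with a part that is not a Wick pair have total modulus at most $K\sqrt\epsilon\,L^{2-r-n}$, with $K$ independent of $\epsilon$. All other terms are non-negative, so it suffices to exhibit enough of them.

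Mark a vertex $v_c$ on each cycle. Give cycle $c$ the hub $o_c=v_{c+1}$ if $c<r$, and let $o_r$ be any index in $I_{r+1}$. Replace each edge $i\to i'$ of cycle $c$ by the path
\[
i\to w_i\to i\to o_c\to i' .
\]
Here $w_i=v_{c-1}$ if $i=v_c$ and $c\ge2$, and otherwise $w_i$ is any index in $I_{c+1}$. Every step joins $I_0$ to $I_1$, and $n-r+2$ indices are free.

Pair the two steps of each excursion $i\to w_i\to i$. At each vertex $i$ of cycle $c$, pair the step $o_c\to i$ of the incoming path with the step $i\to o_c$ of the outgoing path. For $c<r$, the hub pair at $v_c$ and the excursion at $v_{c+1}$ both run between $v_c$ and $v_{c+1}$. Exchange partners between these two pairs, so that opposite steps are still paired. The hub pairs at unmarked vertices connect all the paths of each cycle, and the exchanges connect consecutive cycles. Hence the resulting pairing satisfies $\pi\vee\Gamma=1_{4n}$. It contributes at least
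\[
(L/2)^{n-r+2}\,(a/L)^{2n}=2^{r-n-2}a^{2n}L^{2-r-n}.
\]
We fix $\epsilon$ so that this is at least twice the bound on the other terms. Then, for some $\delta_1>0$ and all large $N$,
\begin{equation}\label{eq:cornerlow}
\big|C_{(\Pi M^\circ\Pi)^4}[G]\big|\ge\delta_1N^{2-r-n}.
\end{equation}

We now reach the corner through a shift. Let $Y=\Pi+sM^\circ$, $\Pi^\perp=1-\Pi$ and $Q(x)=x(x^2-x)^4$. As polynomials in $s$,
\begin{align*}
Y^2-Y&=s\,(\Pi M^\circ\Pi-\Pi^\perp M^\circ\Pi^\perp)+s^2(M^\circ)^2,\\
Q(Y)&=s^4\,(\Pi M^\circ\Pi)^4+\mathcal O(s^5).
\end{align*}
So $\psi(s)=N^{n+r-2}C_{Q(Y)}[G]$ is a polynomial of degree at most $9n$ which starts at order $s^{4n}$. By Eq.~\eqref{eq:cornerlow}, its first coefficient has modulus at least $\delta_1$. By Lemma \ref{L1}, $\psi$ is bounded on $[-1,1]$ uniformly in $N$ and $G$, and therefore so are its coefficients. For a small fixed $s>0$ we get $|\psi(s)|\ge\delta_1s^{4n}/2$. Proposition \ref{P2} follows with $P(x)=Q(sx)$ and $\Delta=\Pi/s-\E M$.

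\subparagraph{Planting cumulants.}
For Proposition \ref{P3} we need probability measures in which a few chosen cumulants are switched on. Long cycles make this possible, because their scale $N^{1-n-\beta}$ is far below the size $N^{-n/2}$ of a product of $n$ entries. We normalize the GUE by $\E|M_{ij}|^2=1/N$, write $|G|$ for the number of edges of $G$, and write $\mathcal O(N^{-\infty})$ for an error smaller than every power of $N$.

\begin{lemma}\label{L2}
For each large $N$, let weights $\epsilon_G\ge0$ be supported on simple families with at most $m_0$ edges, where $m_0$ is fixed. Assume that the weights are invariant under reversing all edges and that $\sum_G\epsilon_GN^{|G|/2}\le1/N$. Then there is a hermitian ensemble, invariant under diagonal unitaries, with
\[
C_M[G]=C_{\rm GUE}[G]+\epsilon_G+\mathcal O(N^{-\infty}),
\]
uniformly over graphs $G$ with any given number of edges.
\end{lemma}

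The construction is a truncated Edgeworth expansion. Let $Z$ be $\sqrt N$ times a GUE matrix. Take commuting variables $A_{ij}$, and put $\langle A,Z\rangle=\sum A_{ij}Z_{ij}$ and $A_G=\prod_{i\to j\in G}A_{ij}$. Let $p\mapsto\hat p$ be the linear map that sends $\prod_aA_{i_aj_a}$ to the Wick product ${:}\prod_aZ_{j_ai_a}{:}$. Gaussian integration by parts gives
\begin{equation}\label{eq:wick}
\E\big[\hat p\,e^{\langle A,Z\rangle}\big]=p(A)\,\E\, e^{\langle A,Z\rangle}.
\end{equation}
For an integer $\ell\ge1$ set
\[
w=\sum_G\epsilon_GN^{|G|/2}A_G,\qquad p=\sum_{m=0}^{\ell}\frac{w^m}{m!},\qquad R=\hat p .
\]
The function $R$ is real by the reversal symmetry. It is invariant under diagonal unitaries because all its monomials are balanced, and $\E R=1$. We have $\log p=w$ up to terms of degree greater than $\ell$. By Eq.~\eqref{eq:wick}, the signed density $R$ therefore gives $Z/\sqrt N$ exactly the desired cumulants up to order $\ell$.

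It remains to remove the negative part $R_-$. Below, $B_\ell$ denotes constants depending only on $\ell$ and $m_0$. The polynomial $p-1$ has degree at most $m_0\ell$, and its coefficients have absolute sum at most $2/N$. Hence $\|R-1\|_{2\ell}\le B_\ell/N$. Since $R_-\le|R-1|^\ell$, we get $\|R_-\|_2\le B_\ell N^{-\ell}$.

Replace $R$ by the probability density $R_+/\E R_+$. By Cauchy--Schwarz, the moments of order at most $\ell$ of the entries of $Z$ are bounded by $B_\ell$ and change by at most $B_\ell N^{-\ell}$. The same then holds for their cumulants. Finally let $\ell=\ell_N\to\infty$ so slowly that $B_{\ell_N}\le N$, and take $M=Z/\sqrt N$ under this law. This proves Lemma \ref{L2}.

\subparagraph{Proof of Proposition \ref{P3}.}
Eq.~\eqref{eq:LS}, Lemma \ref{L1} and multilinearity give (c)$\Rightarrow$(a), since the constant term of $P$ only adds a constant to first cumulants. The implication (a)$\Rightarrow$(b) is trivial.

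Assume (b), and put $Y=M+M^2+M^3$. We test (b) on ensembles from Lemma \ref{L2}, always planting a graph together with its reverse. Their cumulants are non-negative up to $\mathcal O(N^{-\infty})$, and the expansion of $C_Y[G]$ has polynomially many terms. So any selection of terms bounds $\operatorname{Re}C_Y[G]$ from below, up to $\mathcal O(N^{-\infty})$.

\textbf{(1)} The GUE belongs to every $\cS_\beta$, and satisfies $C_2[Y_{11},Y_{22}]\ge\operatorname{Var}|M_{12}|^2=N^{-2}$. Comparing with $N^{-1-\beta(1)}$ gives $\beta(1)\le1$.

\textbf{(2)} Let $s\ge0$ and $t\ge1$. Fix a simple family $G_0$ of $s+1$ cycles with $m$ edges that passes through the index $1$. For every set $\{j_1,\dots,j_t\}$ of $t$ indices outside $G_0$, plant the union of $G_0$ and the $t$ loops $j_a\to j_a$, with weight
\[
\epsilon=N^{1-m-t-\beta(s+t)} .
\]
Lemma \ref{L2} applies if $m$ is large enough, and gives $M\in\cS_\beta$.

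Let $G$ be $G_0$ together with $t$ copies of the loop $1\to1$. It has $s+1$ components and $m+t$ edges. In $C_Y[G]$, select the term $M$ on each edge of $G_0$ and the term $M_{1j_a}M_{j_aj_a}M_{j_a1}$ on the $a$-th loop. Pair $M_{1j_a}$ with $M_{j_a1}$, and put all other steps in one part, which is a planted graph. There are $(1-o(1))N^t$ such terms, each of weight $\epsilon N^{-t}$. Hence $|C_Y[G]|\ge\epsilon/2$ for large $N$, and (b) forces $\beta(s)\le\beta(s+t)$.

\textbf{(3)} Let $s,t\ge1$. Fix simple families $G_1,G_2$ of $s+1$ and $t+1$ long cycles, with $m_1$ and $m_2$ edges, that share exactly one index $v$. Plant them with weights
\[
\epsilon_1=N^{1-m_1-\beta(s)},\qquad\epsilon_2=N^{1-m_2-\beta(t)} .
\]
For large $m_1,m_2$, Lemma \ref{L2} again gives $M\in\cS_\beta$.

In $G_1\cup G_2$, replace the edge $i\to v$ of $G_1$ and the edge $v\to i'$ of $G_2$ by a single edge $i\to i'$. The result $G$ is a simple family of $s+t+1$ cycles with $n=m_1+m_2-1$ edges. Select the term $M_{iv}M_{vi'}$ on the new edge and the term $M$ on the others. The partition with parts $G_1$ and $G_2$ contributes $\epsilon_1\epsilon_2=N^{1-n-\beta(s)-\beta(t)}$. So (b) forces $\beta(s+t)\le\beta(s)+\beta(t)$.

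This proves (c). Every planted graph has at least two components. The cyclic cumulants of these examples are thus those of the GUE up to $\mathcal O(N^{-\infty})$, and axiom (iii) holds for them.

\subparagraph{Proof of Proposition \ref{P4}.}
For each $k\ge2$, some divided difference of $f$ at $k+2$ rational points is non-zero. Otherwise $f$ would agree with a polynomial on the rationals, hence everywhere. This divided difference has rational weights and annihilates polynomials of degree at most $k$. Clearing denominators and separating signs gives two lists $\lambda^+,\lambda^-$ of points of $[-2,2]$, of Prouhet--Tarry--Escott type. They have the same length $\ell_k$ and the same first $k$ power sums, while
\[
\delta_k=\Big|\sum_a f(\lambda^+_a)-\sum_a f(\lambda^-_a)\Big|>0 .
\]

For $N\ge k\ell_k$, let $D^\pm$ be the diagonal matrix that contains $\lfloor N/(k\ell_k)\rfloor$ copies of $\lambda^\pm$. Fill the remaining places of both matrices with the same equally spaced quantiles of the semicircle law on $[-2,2]$. Put $M=UD^\xi U^\dagger$, where $U$ is Haar distributed and $\xi$ is an independent fair sign. We let $k=k_N\to\infty$ at a rate chosen below.

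Given $\xi$, a moment of $n\le k$ entries of $M$ is a symmetric polynomial of degree $n$ in the eigenvalues, so it does not depend on $\xi$. For large $N$, the cumulants of any fixed order are therefore those of $UD^+U^\dagger$. That ensemble has a limit distribution of all orders, so $M\in\cS$. Its limiting spectrum is the semicircle, so the scaled cyclic cumulants tend to $\delta_{n2}$ for all indices, and axiom (iii) holds.

Given $\xi$, the entries $f(M)_{11}$ and $f(M)_{22}$ both have mean $N^{-1}\tr f(D^\xi)$. Their covariance is $-(N^2-1)^{-1}$ times the spectral variance of $f(D^\xi)$. The two possible means differ by at least $\delta_k/(2k\ell_k)$. The law of total covariance gives
\[
C_2[f(M)_{11},f(M)_{22}]\ge\Big(\frac{\delta_k}{4k\ell_k}\Big)^2-\frac{\|f\|_\infty^2}{N^2-1}.
\]
The right hand side exceeds $\eta_N$ if $k_N$ grows slowly enough.
\end{proof}

We close with some comments on the scope of these results.
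\begin{itemize}
\item The lengths in Proposition \ref{P1} cannot be prescribed. If $M$ is a Haar rotation of a matrix with eigenvalues $\pm1$ in equal numbers, then $P(M)$ is affine in $M$, and all its cumulants of odd order $n\ge3$ vanish.
\item Quadratic polynomials do not suffice in Proposition \ref{P1}. For the GUE and $\deg P=2$, Gaussian integration in an eigenbasis of $A$ shows that $\log\E e^{\tr AP(M)}$ contains only single and double traces of $A$. All cumulants of $r\ge3$ disjoint cycles then vanish. We do not know whether a degree independent of $r$ suffices. Nor do we know whether the shift can be dropped from Proposition \ref{P2} when the lengths and the degree are left free.
\item Factorization of disjoint cycles at leading order does not protect axiom (ii). Take example (2) in the proof of Proposition \ref{P3} with $s=0$, $t=1$ and $\beta(1)=-1/2$. The planted cumulants are smaller by a factor $N^{-1/2}$ than the scale $N^{2-n}$ of a product of two cyclic cumulants, yet $M+M^2+M^3$ violates axiom (ii) at coinciding indices.
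\item We have not considered entry-wise non-linearities. Speicher and Wendel \cite{SW} observed, for orthogonally invariant ensembles, that these can raise the order of a cyclic cumulant when edges repeat.
\end{itemize}

\end{document}
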